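# Gamma Kernel Smoothing with Large Bandwidths: Boundary Consistency for Ergodic Designs with Martingale Difference Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey, Laïb and Sen estimate a regression function at the boundary of $[0,\infty)$ with a gamma kernel having a bandwidth $v_n$ and a perturbation $\epsilon_n\to0$. They suggest that a divergent bandwidth of order $\epsilon_n^{-1/2}$ restores the interior rate of convergence. We show that it does not, but that it yields consistency without mixing conditions or conditional densities. We consider all stationary ergodic processes whose errors are martingale differences with a bounded conditional moment of order above one. The design density is bounded above and below near 0, and the regression function is bounded and continuous at 0. Weak consistency at 0 holds throughout this class if and only if $\liminf\epsilon_n\{v_n^2+(1\wedge v_n^2)\log n\}>0$. Strong consistency is decided by a series test. For $\epsilon_n=v_n^{-2}$, the critical order of $v_n^2$ is $\log n/\log\log n$, against $\log n/\log\log\log n$ for independent data. Under analogous assumptions, a radial version that includes the Hilbert kernel estimator obeys the same criteria at any point in any dimension.

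**Key words and phrases:** boundary estimation; ergodic processes; gamma kernel; Hilbert kernel; martingale difference; series test.

**AMS subject classifications:** Primary 62G08, 62G20; secondary 60F15, 60G10.

## 1 Introduction

Kernel estimators on $[0,\infty)$ need special care at the origin, and asymmetric kernels are a standard way of providing it (see Chen [3]). To estimate a regression function $m$ at $x$, Chaubey, Laïb and Sen [2] use a gamma kernel with mean $x+\epsilon_n$ and coefficient of variation $v_n$. Without the perturbation $\epsilon_n$, the estimate at 0 is just the response attached to the smallest covariate. Their theory assumes $v_n\to0$. In their Remark 3.5, however, they notice that their formula for the mean squared error at 0 has no minimum in $v_n$. They propose $\epsilon_n\asymp n^{-2/5}$ and $v_n\asymp\epsilon_n^{-1/2}$ as a way to reach the order $n^{-4/5}$. What does the estimator actually do when its bandwidth diverges?

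The answer is tied to the other aim of [2], which is to replace mixing by ergodicity. Standard kernel density and partitioning regression estimates can be inconsistent for ergodic data (Györfi and Lugosi [7]; Györfi, Morvai and Yakowitz [8]). Accordingly, [2] assumes that the covariate has continuous conditional densities given the past, whose averages converge uniformly. This excludes deterministic dynamics and the autoregression of Andrews [1].

Other estimators avoid such assumptions by using prior information. Yakowitz et al. [14] require a known Lipschitz constant, and Morvai, Kulkarni and Nobel [12] a known bound on the variation; neither needs martingale errors. For sub-Gaussian martingale errors with a known bound on their scale, Delattre and Gaïffas [4] obtain random rates with a data-driven bandwidth.

The work closest to ours concerns the Hilbert kernel $\|t-x\|^{-p}$ on $\mathbb R^p$, which has no bandwidth. For independent data, Devroye, Györfi and Krzyżak [5] proved that the resulting estimator is weakly but not strongly consistent. Mitra and Sire [11] showed that its risk is of order $1/\log n$. We are not aware of corresponding results for general ergodic data.

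In this paper we determine the sequences $(\epsilon_n,v_n)$ for which the estimator of [2] is consistent at 0 for every stationary ergodic process with martingale difference errors, under the regularity conditions of Section 2.1. If $\epsilon_n$ decreases polynomially, the bandwidth must diverge, and the smallest order that works is exactly $\epsilon_n^{-1/2}$. The choice proposed in [2] thus lies on the threshold. Its mean squared error, however, can be as large as a multiple of $1/\log n$ even for independent data.

Section 2 introduces the estimator and the assumptions. Section 3 gives necessary and sufficient conditions for weak and strong consistency, compares them with the independent case, and combines a small bandwidth with an infinite one. Section 4 treats higher dimensions, and Section 5 gives illustrations. The proofs are in the Appendix.

## 2 The estimator at the boundary

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary and ergodic, with $X_i>0$ and $\mathbb E|Y_1|<\infty$, and let $m(x)=\mathbb E(Y_1|X_1=x)$. Write $Q_{\epsilon_n,v_n}$ for the gamma density with shape and scale

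$$\alpha_n=v_n^{-2},\qquad \beta_n=\epsilon_nv_n^2 .$$

Its normalizing constant cancels, so the estimator of [2] at the origin is

$$\tilde m_n(0)=\frac{1}{D_n}\sum_{i=1}^nY_iw_n(X_i),\qquad D_n=\sum_{i=1}^nw_n(X_i),\qquad w_n(t)=t^{\alpha_n-1}e^{-t/\beta_n}. \tag{2.1}$$

In (2.1) we also allow the limiting values $\alpha_n=0$ and $\beta_n=\infty$, keeping $\epsilon_n=\alpha_n\beta_n$ with $0\cdot\infty=0$. Taking both gives the Hilbert weight $1/t$.

This limit explains why large bandwidths help. If the design density is bounded above and below near 0, then $n^{-1}\sum_{i\le n}1/X_i\to\infty$ by the ergodic theorem, whereas $\max_{i\le n}1/X_i=O_{\mathbb P}(n)$ by stationarity alone. Hence the weight concentrates near 0, but no single observation dominates.

### 2.1 Notations and Assumptions

Let $\xi_i=Y_i-m(X_i)$, and let $\mathcal G_{i-1}$ be generated by $(X_1,Y_1),\dots,(X_{i-1},Y_{i-1})$ and $X_i$. Put $I_k=\{n:2^k\le n<2^{k+1}\}$. The letters $c$ and $C$ denote positive constants. We use the following conditions.

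**(H0)** $\alpha_n\wedge\epsilon_n\to0$.

**(H1)** $X_1$ has a density $f$ that is bounded and bounded away from zero on some interval $(0,t_0]$, $t_0\le 1$.

**(H2)** $m$ is bounded, and continuous at 0.

**(H3)** $\mathbb E(\xi_i|\mathcal G_{i-1})=0$ and $\mathbb E(|\xi_i|^r|\mathcal G_{i-1})\le C$ a.s. for all $i$, for some $r\in(1,2]$.

We write $\mathcal E$ for the class of stationary ergodic processes satisfying (H1)–(H3), and $\mathcal I$ for its iid members. The estimator is *weakly (strongly) consistent on a class* if $\tilde m_n(0)\to m(0)$ in probability (almost surely) for each process in the class.

### 2.2 Comments on the assumptions

Condition (H0) holds whenever $\epsilon_n\to0$, whatever the bandwidth. Condition (H3) follows from (A4)(i) and (A5) of [2], with $Y_i$ in the role of their $\phi(Y_i)$. Nothing is assumed about the dependence among the $X_i$ beyond ergodicity.

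**Example 2.1** Let $X_{i+1}=X_i/2+\eta_{i+1}$, where the $\eta_i$ are fair coin tosses with values 0 and 1, and let $Y_i=X_{i+1}$. The stationary law is uniform on $(0,2)$, and the process belongs to $\mathcal E$. It has no conditional densities and is not strongly mixing [1].

**Example 2.2** Let $(X_i)$ be an irrational rotation or the doubling map on $(0,1)$, started from the uniform law. Let $Y_i=m(X_i)+\xi_i$, where $m$ satisfies (H2) and the $\xi_i$ are iid, centered, square integrable and independent of the design. This process also belongs to $\mathcal E$.

## 3 Main Results

The criteria for $\mathcal E$ are expressed through

$$\pi_n(\delta)=n^{-(\alpha_n\wedge1)}e^{\delta/\beta_n},\qquad\delta>0 .$$

We call a process a *coin model* if each $X_i$ is standard exponential and the $Y_i$ are fair coin tosses independent of $(X_i)$. In a coin model $m\equiv1/2$.

### 3.1 Weak consistency

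**Theorem 3.1** *Assume (H0). The estimator is weakly consistent on $\mathcal E$ if and only if*

$$\sup_n\pi_n(\delta)<\infty\quad\text{for some }\delta>0. \tag{3.1}$$

*If (3.1) fails, weak consistency fails for some ergodic coin model.*

**Remark 3.1** Taking logarithms shows that, for finite positive $\epsilon_n$ and $v_n$, condition (3.1) is equivalent to

$$\liminf_{n\to\infty}\ \epsilon_n\{v_n^2+(1\wedge v_n^2)\log n\}>0 .$$

If $\epsilon_n=o(1/\log n)$, this reduces to $\liminf\epsilon_nv_n^2>0$. If $v_n\le1$, it reduces to $\liminf\epsilon_nv_n^2\log n>0$, which excludes every polynomially small perturbation. There is no conflict with the theorems of [2], which place further conditions on the conditional densities.

### 3.2 Strong consistency

**Theorem 3.2** *Assume (H0). The estimator is strongly consistent on $\mathcal E$ if and only if*

$$\sum_{k\ge1}\max_{n\in I_k}\pi_n(\delta)<\infty\quad\text{for some }\delta>0. \tag{3.2}$$

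*If (3.2) fails, strong consistency fails for some ergodic coin model.*

**Remark 3.2** No monotonicity of the parameters is required. If $\inf\beta_n>0$ and $v_n$ increases to infinity, then by condensation (3.2) becomes

$$\sum_n n^{-1-1/v_n^2}<\infty .$$

### 3.3 Comparison with independent data

Suppose that $\inf\beta_n>0$, so that (H0) means $\alpha_n\to0$. For $n\ge2$ put

$$L_n=\min(1/\alpha_n,\log n),\qquad\theta_n=n^{-\alpha_n}/L_n .$$

**Theorem 3.3** *Assume $\alpha_n\to0$ and $\inf\beta_n>0$.*

*(i) The estimator is strongly consistent on $\mathcal I$ if and only if $\sum_{k\ge1}\max_{n\in I_k}\theta_n<\infty$.*

*(ii) If $\alpha_n\log n$ is bounded, then in the iid coin model $\mathbb E(\tilde m_n(0)-m(0))^2\ge c/\log n$ for all large $n$.*

**Remark 3.3** Part (ii) applies to $\epsilon_n\asymp n^{-2/5}$, $v_n\asymp n^{1/5}$, so the order $n^{-4/5}$ suggested in [2] is not attained. The variance formula behind that suggestion involves $\int Q_{\epsilon_n,v_n}^2$, which is infinite once $v_n\ge\sqrt2$.

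### 3.4 Combining the two regimes

The slow rate need not be accepted. Let $v_n\le1$ and $\bar w_n=w_n/\sup_tw_n(t)$, and define

$$\hat m_n=\frac{\sum_{i=1}^nY_i\{\bar w_n(X_i)+(nX_i)^{-1}\}}{\sum_{i=1}^n\{\bar w_n(X_i)+(nX_i)^{-1}\}} .$$

Let $f_n=n^{-1}\sum_{i\le n}Q_{\epsilon_n,v_n}(X_i)$ be the gamma kernel density estimate at the origin.

**Theorem 3.4** *Let $0<v_n\le1$ and $0<\epsilon_n\to0$, and let the process belong to $\mathcal E$.*

*(i) $\hat m_n\to m(0)$ in probability.*

*(ii) If moreover $1/f_n=O_{\mathbb P}(1)$ and $\log^2n=O(n\epsilon_nv_n)$, then $\sqrt{n\epsilon_nv_n}\,(\hat m_n-\tilde m_n(0))\to0$ in probability.*

**Remark 3.4** The condition on $f_n$ holds whenever $f_n$ converges in probability to a positive limit. Under the conditions of (ii), $\hat m_n$ inherits any limit law of $\sqrt{n\epsilon_nv_n}(\tilde m_n(0)-m(0))$, such as that of Theorem 3.2(iii) in [2]. When those conditions fail, it remains consistent.

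## 4 Generalization to the $p$-dimensional case

Let $\mathbf X_i$ and $\mathbf x$ lie in $\mathbb R_+^p$, $p\ge1$. Estimation at $\mathbf x$ is a boundary problem for $T_i=\|\mathbf X_i-\mathbf x\|^p$, which suggests the estimator

$$m_n^*(\mathbf x)=\frac{\sum_{i=1}^nY_iw_n(T_i)}{\sum_{i=1}^nw_n(T_i)} .$$

Let $\mathcal E(\mathbf x)$ consist of the stationary ergodic processes $(\mathbf X_i,Y_i)$ for which $T_1$ satisfies (H1), $m$ is bounded and continuous at $\mathbf x$, and (H3) holds. The condition on $T_1$ is met if $\mathbf X_1$ has a density bounded above and away from zero in a neighborhood of $\mathbf x$ in $\mathbb R_+^p$. The point $\mathbf x$ may be interior, on a face, or at the corner.

**Theorem 4.1** *The criteria of Theorems 3.1, 3.2 and 3.3(i) hold, under the same conditions on the parameters, for $m_n^*(\mathbf x)$ on $\mathcal E(\mathbf x)$ and on its iid members. In particular, the Hilbert kernel estimator, with weights $\|\mathbf X_i-\mathbf x\|^{-p}$, is weakly consistent on $\mathcal E(\mathbf x)$.*

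For bounded $m$ continuous at $\mathbf x$ and designs as above, this extends the pointwise consistency in [5] from independent to ergodic data. Taking $\beta_n=\infty$ also shows exactly how far the exponent $p$ must be lowered, to $p(1-\alpha_n)$ with $\alpha_n\to0$, to obtain strong consistency.

The product kernel of Section 4 in [2] behaves differently.

**Proposition 4.1** *Let $p\ge2$, $\alpha_n\to0$ and $\inf\beta_n>0$, and estimate $m(\mathbf 0)$ with the weights $W_n(\mathbf t)=\prod_{l=1}^pw_n(t_l)$. There is a stationary ergodic process for which this estimator is not weakly consistent. One may take $\mathbf X_1$ with independent standard exponential coordinates and $Y_i=m(\mathbf X_i)$ with $m$ bounded and Lipschitz.*

## 5 Illustrations

For $\epsilon_n=n^{-\gamma_1}$ and $v_n=n^{\gamma_2}$ with $\gamma_1>0$, weak consistency on $\mathcal E$ holds exactly when $2\gamma_2\ge\gamma_1$. Strong consistency on $\mathcal E$ never holds.

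Table 1 follows from Theorems 3.1–3.3. It shows that the ergodic and independent thresholds for strong consistency are different.

**Table 1:** Consistency of $\tilde m_n(0)$ when $\epsilon_n=v_n^{-2}$.

| $v_n^2$ | Weak on $\mathcal E$ | Strong on $\mathcal I$ | Strong on $\mathcal E$ |
|---|---|---|---|
| $n^\gamma$, $\gamma>0$ | yes | no | no |
| $\log n/(c\log\log\log n)$ | yes | iff $c>1$ | no |
| $\log n/(c\log\log n)$ | yes | yes | iff $c>1$ |
| $(\log n)^\gamma$, $0<\gamma<1$ | yes | yes | yes |

## 6 Appendix: Proofs

We use two classical results. First, by the inequalities of Doob and Burkholder (Hall and Heyde [9], Chapter 2), martingale differences $d_i$ satisfy

$$\mathbb E\max_{l\le N}\Big|\sum_{i\le l}d_i\Big|^r\le C_r\sum_{i\le N}\mathbb E|d_i|^r,\qquad1<r\le2. \tag{6.1}$$

Second, if $\sum\mathbb P(B_k)=\infty$ and $\mathbb P(B_k\cap B_l)\le C\,\mathbb P(B_k)\mathbb P(B_l)$ for $k\ne l$, then with probability at least $1/C$ infinitely many $B_k$ occur (Kochen and Stone [10]).

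Condition (H1) gives $\mathbb P(X_1\le u)\le Cu$ for all $u>0$. The function $w_n$ is nonincreasing on $[\eta,\infty)$ if $\alpha_n\le1$ or $\epsilon_n\le\eta$. Under (H0), for each $\eta>0$, this is the case for all large $n$. Put

$$S_n=\sum_{i=1}^nw_n(X_i)\,\xi_i\,I(X_i\le1).$$

The first lemma shows that the bias always vanishes.

**Lemma 6.1** *Assume (H0), and let the process belong to $\mathcal E$. Then, almost surely,*

*(i) $\tilde m_n(0)-m(0)=S_n/D_n+o(1)$;*

*(ii) $D_ne^{\delta/\beta_n}/n\to\infty$ for every $\delta>0$.*

**Proof of Lemma 6.1.** Fix $0<\kappa<\eta\le1$. For $t\in[\kappa,\eta]$,

$$\frac{t\,w_n(t)}{\eta\,w_n(\eta)}=(t/\eta)^{\alpha_n}e^{(\eta-t)/\beta_n}.$$

This is always at least $(\kappa/\eta)^{\alpha_n}$. It is at least 1 if $\epsilon_n\le\kappa$, because $tw_n(t)$ is nonincreasing for $t\ge\epsilon_n$. By (H0) it is therefore at least $1/2$ for large $n$. The ergodic theorem gives

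$$\liminf_n\frac{D_n}{n\,w_n(\eta)}\ge\frac\eta2\int_\kappa^\eta\frac{f(t)}t\,dt\quad\text{a.s.}$$

Letting $\kappa\downarrow0$ and using (H1), we obtain $D_n/(nw_n(\eta))\to\infty$ a.s. Hence, for large $n$,

$$\sum_{i\le n}w_n(X_i)(1+|\xi_i|)I(X_i>\eta)\le w_n(\eta)\sum_{i\le n}(1+|\xi_i|)=o(D_n)\quad\text{a.s.}$$

With $\eta=1$, this disposes of the errors $\xi_i$ for which $X_i>1$. For general $\eta$, it shows that

$$\limsup_nD_n^{-1}\sum_{i\le n}w_n(X_i)|m(X_i)-m(0)|\le\sup_{t\le\eta}|m(t)-m(0)|.$$

Letting $\eta\downarrow0$ proves (i).

For (ii) we may assume $\delta\le1$; take $\eta=\delta/2$. Then $w_n(\eta)e^{\delta/\beta_n}\ge\eta^{\alpha_n}e^{\eta/\beta_n}$. The right side is at least $\eta^{\alpha_n}$, and it is at least 1 when $\epsilon_n\log(1/\eta)\le\eta$. By (H0) it is at least $1/2$ for large $n$, and (ii) follows. □

The next lemma controls the noise. The integration by parts goes back to Nadaraya [13]. We apply it in $L^r$, after discarding the event that some covariate is very small.

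**Lemma 6.2** *Let the process belong to $\mathcal E$, and put $a=(1-1/r)/2$. For $I\subset\{1,\dots,N\}$ and positive numbers $c_n$, let*

$$\rho=\max_{n\in I}c_n(2+\alpha_n)N^{-(\alpha_n\wedge a)}.$$

*Then $\mathbb P(\max_{n\in I}c_n|S_n|>N)\le C\rho$, where $C$ depends only on the process.*

**Proof of Lemma 6.2.** We may assume $\rho\le1$. For $0<u\le1$,

$$|w_n'(u)|\le(|\alpha_n-1|+u/\beta_n)\,u^{\alpha_n-2}e^{-u/\beta_n}\le(2+\alpha_n)\,u^{(\alpha_n\wedge a)-2}.$$

Thus, for $n\in I$, we have $c_n|w_n'(u)|\le\rho u^{-2}(1\vee Nu)^a$ and $c_nw_n(1)\le\rho N^a$.

Let $M_n(u)=\sum_{i\le n}\xi_iI(X_i\le u)$ and $M^*(u)=\max_{n\le N}|M_n(u)|$. By (H3) and (6.1), $\|M^*(u)\|_r\le C(Nu)^{1/r}$. Moreover,

$$S_n=w_n(1)M_n(1)-\int_0^1w_n'(u)M_n(u)\,du .$$

Outside an event of probability at most $C\rho$, all of $X_1,\dots,X_N$ exceed $\rho/N$. In that case

$$\max_{n\in I}c_n|S_n|\le R:=\rho N^aM^*(1)+\rho\int_{\rho/N}^1u^{-2}(1\vee Nu)^aM^*(u)\,du .$$

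Since $a+1/r<1$, Minkowski's inequality and the substitution $s=Nu$ give

$$\|R\|_r\le C\rho N\Big(1+\int_\rho^\infty s^{1/r-2}(1\vee s)^a\,ds\Big)\le CN\rho^{1/r}.$$

By Markov's inequality, $\mathbb P(R>N)\le C\rho$. □

**Proof of sufficiency in Theorems 3.1 and 3.2.** Condition (3.2) implies (3.1), and both persist when $\delta$ is decreased. Under (3.1), $1/\beta_n=O(\log n)$. Also $\alpha_n=O(\log n)$, because $\epsilon_n\le1$ for all large $n$ with $\alpha_n>1$.

Decrease $\delta$ so that $e^{\delta/\beta_n}\le n^{a/2}$ for large $n$. Treating the cases $\alpha_n\le a$ and $\alpha_n>a$ separately, we get, for large $n$,

$$\rho_n:=e^{\delta/\beta_n}(2+\alpha_n)n^{-(\alpha_n\wedge a)}\le3\pi_n(\delta)+n^{-a/4}.$$

Under (3.1), $\rho_n$ is bounded. Apply Lemma 6.2 with $I=\{n\}$, $N=n$ and $c_n=e^{\delta/\beta_n}/K$. This gives $\mathbb P(|S_n|>Kne^{-\delta/\beta_n})\le C/K$ for every $K>0$.

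Under (3.2), apply Lemma 6.2 with $I=I_k$, $N=2^{k+1}$ and $c_n=e^{\delta/\beta_n}$. The resulting bounds are summable in $k$. Hence, almost surely, $|S_n|\le2ne^{-\delta/\beta_n}$ for all large $n$.

In both cases Lemma 6.1 completes the proof. □

The counterexamples use rare, long episodes, in the spirit of [7, 8]. They are built from Markov chains of a type used by Doukhan, Massart and Rio [6]. Given a probability $P$ and a measurable function $\lambda$ with values in $(0,1]$, the *$(P,\lambda)$-chain* stays at its current state $z$ with probability $1-\lambda(z)$. Otherwise it jumps to a state drawn from $\lambda\,dP/\int\lambda\,dP$.

The law $P$ is invariant, and we always take the stationary version. The jump times form an aperiodic renewal sequence with finite mean, so the chain is mixing in the sense of ergodic theory. Any coordinatewise function of countably many independent mixing sequences is mixing, and hence ergodic. Counting jumps into a set $B$ gives

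$$\mathbb P(Z_i\in B\text{ for some }i\le N)\le P(B)\,(1+N\sup_B\lambda). \tag{6.2}$$

Let $\mu$ be the standard exponential law. A *$\delta$-trap* is a pair $(A,\nu)$, where $A\subset(0,\delta)$ is a compact interval and $\nu:A\to\mathbb N$ is bounded and measurable, such that $\nu\ge1/\delta$, $\int_A\nu\,d\mu=1$, and

$$w_{\nu(t)}(t)\ge3\nu(t)\sup_{u\ge\delta}w_{\nu(t)}(u)\qquad\text{for all }t\in A. \tag{6.3}$$

**Lemma 6.3** *If $\delta$-traps exist for all small $\delta$, then strong consistency fails for some ergodic coin model. If they can be chosen with $\nu$ constant, then weak consistency fails for such a model.*

**Proof of Lemma 6.3.** Choose $\delta_j$ and $\delta_j$-traps $(A_j,\nu_j)$ inductively so that, with $N_j=\max\nu_j$,

$$\delta_{j+1}<\min A_j,\qquad\delta_{j+1}\le2^{-j}/N_j .$$

The $A_j$ are then disjoint, and $N_j$ increases.

*Construction.* Let $V^{(j)}$ be the $(P,\lambda)$-chain on $A_j$ with $dP=\nu_j\,d\mu$ and $\lambda\equiv2^{-j}/N_j$. Let the $U_i^{(j)}$ be iid uniform on $(0,1)$. Take all these sequences independent. Say that stage $j$ *fires* at time $i$ if $U_i^{(j)}\le1/(2\nu_j(V_i^{(j)}))$. Then

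$$\mathbb P(\text{stage }j\text{ fires at time }i,\ V_i^{(j)}\in B)=\mu(B\cap A_j)/2 .$$

So, almost surely, only finitely many stages fire at time $i$. If any does, set $X_i=V_i^{(j)}$ for the largest such $j$.

The measure $\mu_1(B)=\mathbb P(\text{some stage fires at time }i,\ X_i\in B)$ satisfies $\mu_1\le\mu/2$. Hence

$$\mu_0=\frac{\mu-\mu_1}{1-\mu_1(\mathbb R_+)}$$

is a probability with $\mu_0\le2\mu$. Let $Z$ be an independent $(\mu_0,\lambda)$-chain, with $\lambda=1/N_j$ on $[\delta_{j+1},\delta_j)$ and $\lambda=1$ on $[\delta_1,\infty)$. Set $X_i=Z_i$ if no stage fires at time $i$. Then $X_i$ has law $\mu$. Adding independent coin tosses $Y_i$ gives an ergodic coin model.

*Failure of consistency.* Let $n=\nu_j(V_1^{(j)})$, and let $E_j$ be the intersection of the following events:

- (a) $V^{(j)}$ makes no jump up to time $N_j$, and stage $j$ fires exactly once up to time $n$;
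- (b) no later stage fires up to time $N_j$;
- (c) $Z_i\ge\delta_j$ for all $i\le N_j$.

Since $\frac12(1-\frac1{2n})^{n-1}\ge\frac14$ for all $n$, event (a) has probability at least $(1-2^{-j})/4$. Event (b) fails with probability at most $N_j\delta_{j+1}\le2^{-j}$. By (6.2), event (c) fails with probability at most $4\delta_j$. Thus $\liminf\mathbb P(E_j)\ge1/4$.

On $E_j$, one of $X_1,\dots,X_n$ equals $V_1^{(j)}$, and all the others are at least $\delta_j$. By (6.3), that one observation carries at least three quarters of the total weight. Therefore $|\tilde m_n(0)-1/2|\ge1/4$, and $n\ge1/\delta_j$.

With probability at least $1/4$, infinitely many $E_j$ occur, which proves the first assertion. If each $\nu_j$ is constant, then $n=N_j$ is not random, which proves the second. □

To find traps, note that for $\alpha_n\le1$, $\delta<1$ and $t\le\delta/2$,

$$\frac{w_n(t)}{w_n(\delta)}=(\delta/t)^{1-\alpha_n}e^{(\delta-t)/\beta_n}\ge\delta\,n\,(nt)^{\alpha_n-1}\pi_n(\delta/2). \tag{6.4}$$

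**Proof of necessity in Theorem 3.1.** Suppose that (3.1) fails, and fix $\delta<1$. There are arbitrarily large $n$ with $\pi_n(\delta/4)\ge9/\delta$. Take one so large that $n\ge 6/\delta$ and $w_n$ is nonincreasing on $[\delta,\infty)$, and let $\nu\equiv n$.

If $\alpha_n\le1$, choose $A\subset[1/n,3/n]$ with $\mu(A)=1/n$. By (6.4), $w_n(t)/w_n(\delta)\ge\delta n\pi_n(\delta/2)/3\ge3n$ on $A$.

If $\alpha_n>1$, choose $A\subset[\delta/4,\delta/2]$ with $\mu(A)=1/n$, which is possible for large $n$. By (H0) we may assume $\epsilon_n\log4\le\delta/4$. Then, on $A$,

$$w_n(t)/w_n(\delta)\ge4^{-\alpha_n}e^{\delta/(2\beta_n)}\ge e^{\delta/(4\beta_n)}=n\pi_n(\delta/4)\ge3n .$$

In either case $(A,\nu)$ is a $\delta$-trap with $\nu$ constant, and Lemma 6.3 applies. □

**Proof of necessity in Theorem 3.2.** By Theorem 3.1, we may assume that (3.1) holds and (3.2) fails. Fix any $\delta<1$ small enough that $\pi_n(\delta)$ is bounded. Then

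$$\pi_n(\delta/2)=\{n^{-(\alpha_n\wedge1)}\pi_n(\delta)\}^{1/2}\le Cn^{-(\alpha_n\wedge1)/2}. \tag{6.5}$$

Let $n_k$ maximize $\pi_n(\delta/2)$ over $I_k$, and call the maximum $\pi_k^*$. Put $\mathcal K=\{k\ge k_0:\pi_k^*\ge k^{-2}\}$. Then $\sum_{k\in\mathcal K}\pi_k^*=\infty$, and (6.5) gives $\alpha_{n_k}=O(k^{-1}\log k)$ on $\mathcal K$.

Set $q_k=\delta\pi_k^*/6$ and $t_k=q_k/n_k$. If $k_0$ is large, every $k\in\mathcal K$ satisfies

$$\alpha_{n_k}\le1,\qquad n_k\ge1/\delta,\qquad t_k\le\delta/2,\qquad q_k^{\alpha_{n_k}}\ge1/2 .$$

By (6.4), for $t\le t_k$,

$$w_{n_k}(t)/w_{n_k}(\delta)\ge6n_kq_k^{\alpha_{n_k}}\ge3n_k. \tag{6.6}$$

Since $t_k\to0$, we can define $t^*=\max_{k\in\mathcal K}t_k$ and

$$\nu(t)=\max\{n_k:k\in\mathcal K,\ t_k\ge t\},\qquad0<t\le t^* .$$

This function is finite and nonincreasing. Because $n_k\in I_k$, we have $\sum_{k\in\mathcal K}n_kI(t\le t_k)\le4\nu(t)$. Therefore

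$$\int_0^{t^*}\nu\,d\mu\ge\frac1{4e}\sum_{k\in\mathcal K}q_k=\infty .$$

By continuity, $\int_s^{t^*}\nu\,d\mu=1$ for some $s>0$. In view of (6.6), $([s,t^*],\nu)$ is a $\delta$-trap, and Lemma 6.3 applies. □

**Proof of Theorem 3.3.** Throughout, $n$ is large, so that $\alpha_n\le a$ in the sufficiency part and $\alpha_n\le1$ in the rest. Note that $L_n\to\infty$.

*Sufficiency in (i).* Consider the intervals $(2^{-j-1},2^{-j}]\subset(0,t_0]$ with $2^j\le\sqrt n$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $n$, each of them contains at least $cn2^{-j}$ of $X_1,\dots,X_n$. On such an interval $w_n\ge c2^{j(1-\alpha_n)}$. At least $cL_n$ of these intervals have $j\le1/\alpha_n$, so $D_n\ge cnL_n$.

Apply Lemma 6.2 with $I=I_k$, $N=2^{k+1}$ and $c_n=K/L_n$. For every $K$, it gives $|S_n|\le2nL_n/K$ for all large $n$, almost surely. Hence $S_n/D_n\to0$ a.s., and Lemma 6.1 applies.

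*A lower bound.* Consider the iid coin model. With probability at least $3/4$, none of $n-1$ given observations is below $1/(4n)$. Also

$$\mathbb E\big[w_n(X_1)I(X_1\ge1/(4n))\big]\le\min(1/\alpha_n,\log4n)+1\le2L_n .$$

By Markov's inequality, these $n-1$ observations have total weight at most $8nL_n$ with probability at least $1/2$.

Restrict attention to indices with $\theta_n\ge(\log n)^{-2}$, and put $s_n=\theta_n/(25n)$. For these indices $\alpha_n\le2\log\log n/\log n$, so

$$w_n(s_n)=25nL_n\,(\theta_n/25)^{\alpha_n}e^{-s_n/\beta_n}\ge24nL_n$$

when $n$ is large. Let $B_n$ be the event that, for some $i\in(n/2,n]$, we have $X_i\le s_n$ while the other $n-1$ observations have total weight at most $8nL_n$. Different values of $i$ give disjoint events. Hence

$$\mathbb P(B_n)\ge\frac n2\cdot\frac{s_n}2\cdot\frac12=\frac{\theta_n}{200}.$$

On $B_n$, one observation carries at least three quarters of the weight, so $|\tilde m_n(0)-1/2|\ge1/4$. If $\alpha_n\log n$ is bounded, then $\theta_n\ge c/\log n$, and (ii) follows.

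*Necessity in (i).* Suppose that the series diverges, and let $n_k$ maximize $\theta_n$ over $I_k$. Discard the indices with $\theta_{n_k}<(\log n_k)^{-2}$, whose contribution is finite. Of the rest, keep one parity class of $k$ over which the series still diverges.

The event $B_n$ is contained in $B_n'=\{\min_{n/2<i\le n}X_i\le s_n\}$, and $\mathbb P(B_n')\le\theta_n/25\le8\,\mathbb P(B_n)$. The retained events $B'_{n_k}$ depend on disjoint sets of observations. So, for large retained $k\ne l$,

$$\mathbb P(B_{n_k}\cap B_{n_l})\le64\,\mathbb P(B_{n_k})\mathbb P(B_{n_l}).$$

By the Kochen–Stone lemma, infinitely many $B_{n_k}$ occur with positive probability. □

**Proof of Theorem 3.4.** Let $\check m_n$ be the estimator with weights $1/X_i$. It is weakly consistent on $\mathcal E$ by Theorem 3.1, since then $\pi_n\equiv1$. Put $\bar D_n=\sum_{i\le n}\bar w_n(X_i)$ and $H_n=n^{-1}\sum_{i\le n}1/X_i$. Then

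$$(\bar D_n+H_n)\,\hat m_n=\bar D_n\tilde m_n(0)+H_n\check m_n, \tag{6.7}$$

and $H_n\to\infty$ a.s. by the ergodic theorem.

*Part (i).* Let $u_i=\bar w_n(X_i)I(X_i\le1)\in[0,1]$. By (6.7) and Lemma 6.1(i), it suffices to prove that $\sum_{i\le n}u_i\xi_i=o_{\mathbb P}(\bar D_n+H_n)$. We use the classical normalization by a power of the running total.

Put $J_i=1+u_1+\dots+u_i$, which is $\mathcal G_{i-1}$-measurable, and fix $\gamma\in(1/r,1)$. We have

$$\sum_{i\le n}u_i^rJ_i^{-\gamma r}\le\int_1^\infty u^{-\gamma r}du<\infty .$$

By (H3) and (6.1), the maximum $R_n^*=\max_{l\le n}|\sum_{i\le l}u_i\xi_iJ_i^{-\gamma}|$ is therefore $O_{\mathbb P}(1)$. Summation by parts gives

$$\Big|\sum_{i\le n}u_i\xi_i\Big|\le2R_n^*(1+\bar D_n)^\gamma .$$

This is $o_{\mathbb P}(\bar D_n+H_n)$, because $\gamma<1$ and $H_n\to\infty$.

*Part (ii).* With probability tending to one, all of $X_1,\dots,X_n$ exceed $n^{-2}$. Since $\mathbb E[X_1^{-1}I(X_1>n^{-2})]\le C\log n$, we have $H_n=O_{\mathbb P}(\log n)$. Stirling's formula gives $\sup_tQ_{\epsilon_n,v_n}(t)\le C/(\epsilon_nv_n)$ for $v_n\le1$, so $\bar D_n\ge cn\epsilon_nv_nf_n$. By (6.7) and part (i),

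$$\hat m_n-\tilde m_n(0)=\frac{H_n}{\bar D_n}(\check m_n-\hat m_n)=o_{\mathbb P}\Big(\frac{\log n}{n\epsilon_nv_n}\Big),$$

and (ii) follows. □

**Proof of Theorem 4.1.** Apart from stationarity and ergodicity, the sufficiency proofs use the covariate only through (H1) and its $\mathcal G_{i-1}$-measurability. They use $m$ only through the fact that $|m(X_i)-m(0)|$ is bounded, and uniformly small when $X_i$ is small. They therefore apply with $T_i$ in place of $X_i$ and $m(\mathbf X_i)-m(\mathbf x)$ in place of $m(X_i)-m(0)$.

For necessity, let $(T_i,Y_i)$ be the relevant coin model, and put $\mathbf X_i=\mathbf x+T_i^{1/p}\Theta_i$. Here the $\Theta_i$ are iid, independent of the model, and uniform on the part of the unit sphere lying in $\mathbb R_+^p$. Then $m_n^*(\mathbf x)$ equals the estimator (2.1) computed from $(T_i,Y_i)$.

Finally, the Hilbert kernel has $\alpha_n=0$ and $\beta_n=\infty$, so $\pi_n\equiv1$ and (3.1) holds. □

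**Proof of Proposition 4.1.** Let $G=\{\mathbf t:t_2\ge1\}$ and $m(\mathbf t)=t_2\wedge1$, and let the $\mathbf X_i'$ be iid with law $\mu^{\otimes p}$. On each box $[\kappa,1]\times[1,2]^{p-1}$ we have $W_n(\mathbf t)\ge c/t_1$ for large $n$, with $c$ independent of $\kappa$. Applying the law of large numbers and letting $\kappa\downarrow0$, we obtain

$$n^{-1}\sum_{i\le n}W_n(\mathbf X_i')I(\mathbf X_i'\in G)\to\infty\quad\text{a.s.}$$

Choose increasing $n_j$ with $\alpha_{n_j}\le1$ such that, at $n=n_j$, this average exceeds $j^p$ with probability at least $1/2$.

Let $\mathbf Z$ be an independent $(P,\lambda)$-chain with $P=\mu^{\otimes p}(\cdot\,|G^c)$ and $\lambda(\mathbf z)=1/n_j$ when $1/(j+1)\le\min_lz_l<1/j$. Set $\mathbf X_i=\mathbf X_i'$ if $\mathbf X_i'\in G$, and $\mathbf X_i=\mathbf Z_i$ otherwise. This sequence is stationary and ergodic, with marginal law $\mu^{\otimes p}$.

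By (6.2), with probability tending to one, every coordinate of $\mathbf Z_1,\dots,\mathbf Z_{n_j}$ is at least $1/j$. Each of these points then has weight at most $j^p$. So, with probability at least $1/2-o(1)$, the observations in $G$ carry at least half of the total weight. On that event the estimate is at least $1/2$, whereas $m(\mathbf 0)=0$. □
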